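# Mixing the Two Worlds: Dynamic Regret of Interleaved Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex and smooth losses admit dynamic regret $O(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)})$, where $P_T$ is the path-length, $V_T$ the gradient variation and $F_T$ the comparator loss. We ask whether this best-of-both-worlds bound survives when the two worlds are mixed, that is, when a stream with gradient variation $V$ is interleaved in unknown order with a stream of comparator loss $F$. It does not. Every algorithm pays an additional
$$\min\big\{F^{2/3}V^{1/6}(1+P_T)^{1/6},\ (TF)^{1/4}(1+P_T)^{1/2}\big\},$$
even if it sees each loss function and its stream after playing. We give a matching algorithm for this feedback. The minimax rate is thereby determined up to constants for static regret. For dynamic regret a logarithm remains in the classical terms, and we show that it cannot be removed entirely. In terms of $V+F$, the optimal exponent is $5/6$ instead of $1/2$.

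## 1 Introduction

An online learner is often fed by several sources, and it may not know which one will produce the next example. In online convex optimization, the player picks $x_t$ from a convex set $\mathcal X$, then observes a convex function $f_t$ and pays $f_t(x_t)$. Its *dynamic regret* against comparators $u_1,\dots,u_T\in\mathcal X$ is
$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
Static regret is the case where the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ is zero (Zinkevich, 2003).

Zhao et al. (2020) showed that smoothness helps in two kinds of environment. In the first, the gradient variation $V_T=\sum_{t\ge2}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ is small. In the second, the comparator loss $F_T=\sum_t f_t(u_t)$ is small. Treating $\log\log T$ as a constant, their algorithm Sword$_{\rm best}$ guarantees
$$O\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big).\tag{1}$$

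Bound (1) requires all rounds to be easy for the same reason. Suppose instead that the rounds are split into a slowly varying stream $A=\{t_1<t_2<\cdots\}$ and a small-loss stream $B=[T]\setminus A$. Define
$$V_A=\sum_{k\ge2}\sup_{x\in\mathcal X}\|\nabla f_{t_k}(x)-\nabla f_{t_{k-1}}(x)\|^2,\qquad F_B=\sum_{t\in B}f_t(u_t).$$
The minimum in (1) ranges over the two trivial splits. Minimizing over all splits gives $W_T=\min_A(V_A+F_B)$, which can vanish when $V_T$ and $F_T$ are both of order $T$.

If each round's stream were announced in advance, two copies of Sword would achieve (1) with $V_A+F_B$ in place of the minimum. This raises the question: *can $\min\{V_T,F_T\}$ be replaced by $W_T$, and if not, what does interleaving cost?*

**Our results.** We let the player learn the *label* of each round, $A$ or $B$, after playing. This only strengthens the lower bounds. Define
$$\rho(V,F,\Lambda)=\sqrt{(\Lambda+V+F)\Lambda}+\min\big\{F^{2/3}(V\Lambda)^{1/6},\ (TF)^{1/4}\Lambda^{1/2}\big\}.\tag{2}$$

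- Under budgets $V_A\le V$, $F_B\le F$ and $P_T\le P$, every algorithm has regret $\Omega(\rho(V,F,1+P))$. Hence no horizon-free bound in terms of $W_T$ can beat $W_T^{5/6}(1+P_T)^{1/6}$.
- A deterministic algorithm achieves $O(\rho(V,F,1+P)+\sqrt{FP\ln T}+P\ln T)$. The new term in (2) is therefore tight up to a constant.
- Some dependence on $\ln T$ is necessary. With $V=0$ and $F=P=2$, the regret is already $\Omega(\ln T/\ln\ln T)$.
- Without knowing the budgets, one algorithm achieves $O(\rho(V_A,F_B,(1+P_T)\ln T))$ against all comparator sequences at once.

**Technical contributions.** In our lower bound, the two possible next losses are always known. Only the arrival times of the slow stream are random. We arrange for the streams to cancel in expectation, so that the arrival noise becomes regret, and we move the slow stream through many orthogonal directions.

For the upper bound, the obstacle is that the last slow loss is a good prediction on $A$ and a wrong one on $B$. We *spread the optimism*: we average many regularized leaders, each of which weights the prediction differently. The weights follow a geometric distribution, which changes little under a unit shift. A wrong prediction then costs only a factor $1+\varepsilon$ on a non-negative loss. The spreading amplifies gradient variation by $\varepsilon^{-4}$, and balancing the two costs gives exactly the lower bound.

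## 2 Related Work

### 2.1 Static Regret

Small-loss bounds for smooth functions are due to Srebro et al. (2010), and gradient-variation bounds to Chiang et al. (2012). Rakhlin and Sridharan (2013) and Cutkosky (2019) compete with the best of several gradient predictors. Under unpredictable interleaving, however, no predictor need be accurate. Bhaskara et al. (2020) study hints that are only correlated with the gradient, for linear losses on strongly convex or unconstrained domains. Their bounds involve neither $V_A$ nor $F_B$.

Our algorithm borrows several ideas. Exponential perturbations give multiplicative stability, and hence small-loss bounds (Kalai and Vempala, 2005). Abernethy et al. (2019) develop this through differential privacy. They perturb all directions and obtain dimension-dependent bounds, whereas we perturb only the scalar weight of the prediction. We also use the negative stability term of optimistic methods, as do Syrgkanis et al. (2015) and Zhao et al. (2020). Our meta-algorithm adapts the weighted-entropy method of Chen et al. (2021).

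### 2.2 Dynamic Regret

Zhang et al. (2018) established the minimax rate $\sqrt{T(1+P_T)}$, and we use their device of repeating a static lower bound over blocks. Zhao et al. (2024) obtain (1) with one gradient per round. Yu and Zhao (2026) derive its gradient-variation half by a black-box reduction.

The closest result we know is due to Xie et al. (2026), who prove (1) on every time interval, up to logarithms. If the labels form $k$ contiguous runs, summing their bound gives $\widetilde O(\sqrt{(k+P_T+V_A+F_B)(k+P_T)})$. This deteriorates when the streams alternate often. Our upper bounds do not depend on $k$, and our lower bound shows that $k$ cannot simply be replaced by $1$ in that expression. We know of no earlier lower bound for interleaved streams beyond the classical square-root terms.

To handle moving comparators we use the work function from metrical task systems (Borodin et al., 1992). See Abernethy et al. (2010) for regularization in that setting.

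## 3 Lower Bounds for Interleaved Streams

We state the model, describe the construction, and then give two concrete instances. Proofs are in Appendix A.

### 3.1 Assumptions

Norms are Euclidean, $T\ge3$, and $O,\Omega,\Theta$ hide absolute constants in our results. We normalize the diameter, gradient bound and smoothness to one.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$.

**Assumption 2.** Each $f_t$ is convex, non-negative and $1$-smooth on $\mathbb R^d$, and $\|\nabla f_t\|\le1$ on $\mathcal X$.

Evaluating $f_t$ at $x-\nabla f_t(x)$ gives the self-bounding inequality
$$\|\nabla f_t(x)\|^2\le2f_t(x).\tag{3}$$

After choosing $x_t$, the player sees all of $f_t$ and the label of round $t$. The minimax regret is
$$\mathcal R_T(V,F,P)=\sup_{d,\mathcal X}\ \inf_{\text{algorithms}}\ \sup\ \mathbb E[\text{D-Regret}_T].$$
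The inner supremum is over fixed sequences of losses, labels and comparators with $V_A\le V$, $F_B\le F$ and $P_T\le P$. Algorithms may randomize and may know the budgets.

### 3.2 Construction and Main Bound

For $s\in[0,1]$, define the smoothed hinge
$$\varphi_s(y)=\begin{cases}0,&y\le-s,\\ (y+s)^2/2,&-s\le y\le0,\\ sy+s^2/2,&y\ge0.\end{cases}$$
It is convex, non-negative, $1$-smooth and $s$-Lipschitz.

Fix positive integers $M,d,n$. Let $\mathcal X$ be the centered ball of radius $1/2$ in $\mathbb R^d$, and put
$$r=\frac1{2\sqrt d},\qquad a_j=1-\frac{|j-n|}{n}\quad(0\le j\le2n).$$
The environment visits the *stages* $(k,i,j)\in[M]\times[d]\times\{0,\dots,2n\}$ in lexicographic order. In each round of stage $(k,i,j)$ it tosses a fresh coin.

- With probability $r/(r+a_j)$, it plays $f_t(x)=\varphi_{a_j}(1+x^{(i)})$ with label $A$ and moves to the next stage.
- Otherwise, it plays $f_t(x)=\varphi_r(r-x^{(i)})$ with label $B$ and stays in the same stage.

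Thus stream $A$ slowly raises and lowers a slope along one coordinate at a time. Stream $B$ opposes it with many cheap losses.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. If $T\ge C_0Mnd^{3/2}$, then*
$$\mathcal R_T\big(2Md/n,\ C_0Mn\sqrt d,\ M-1\big)=\Omega\big(M\sqrt{nd}\big).$$

Optimizing the three integers gives the main lower bound.

**Theorem 1.** *For all $V,F,P\in[0,T]$, we have $\mathcal R_T(V,F,P)=\Omega(\rho(V,F,1+P))$.*

Once the comparator can move, a second obstruction appears, already in one dimension.

**Theorem 2.** *As $T\to\infty$, we have $\mathcal R_T(0,2,2)=\Omega(\ln T/\ln\ln T)$.*

### 3.3 Significance of the Lower Bounds

Both instances below apply Lemma 1 with $M=1$, so the comparator is fixed.

**Instance 1 (constant variation).** Take $d=n$ and $T=\Theta(n^{5/2})$. Then $V_A\le2$ and $F_B=O(T^{3/5})$. If labels arrived in advance, the square-root bound would give regret $O(T^{3/10})$. Because they arrive after the decision, the regret is $\Omega(T^{2/5})$.

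**Instance 2 (equal budgets).** Take $d=n^4$ and $T=\Theta(n^7)$. Then $V_A+F_B=O(n^3)$, while the regret is $\Omega(n^{5/2})$. This is the exponent $5/6$.

**Remark 1.** An algorithm that never sees labels is a special case of our model. Apply Theorem 1 with $V=F=W/2$, where $W\ge1$ and $T\ge\max\{P,W^{7/3}\}$. Every such algorithm then has regret $\Omega(W^{5/6}(1+P)^{1/6})$ on some sequence with $W_T\le W$ and $P_T\le P$. So $W_T$ cannot replace $\min\{V_T,F_T\}$ in (1), even at the cost of factors polylogarithmic in $T$ and $d$.

## 4 Matching Upper Bounds

A single tuned expert attains the minimax rate, and a meta-algorithm removes the tuning. Proofs are in Appendix B. Throughout, $h_t$ denotes the last loss labeled $A$ before round $t$, with $h_t=0$ if there is none.

### 4.1 Expert-Algorithm

An expert has parameters
$$\varepsilon\in(0,1],\qquad \eta\in(0,\varepsilon/25],\qquad \lambda\in\{0,1/\varepsilon\}.\tag{4}$$
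They determine a distribution $\pi$ on $\{0,\dots,K\}$ and an error level $\tau$.

- If $\lambda=1/\varepsilon$, set $K=\lceil(1+\lambda)\ln T\rceil$, $\pi_j\propto(1+\varepsilon)^{-j}$ and $\tau=1/T$.
- If $\lambda=0$, set $K=0$, $\pi_0=1$ and $\tau=\eta^2/\varepsilon$.

Let $\mu=\sum_j\pi_jj$ and $\kappa=K+2/\eta$. Give round $t$ the weight $w_t=1$ if $t\in A$, and $w_t=1+4\varepsilon$ if $t\in B$.

**Algorithm 1 (spread optimism).** Start with the work function $U_1=0$. In round $t$:

1. For $j=0,\dots,K+1$, let $z_{t,j}$ minimize over $\mathcal X$ the function
$$\Phi_{t,j}(x)=U_t(x)+(j-\mu)h_t(x)+\|x\|^2/\eta.$$
2. Play $x_t=\sum_{j=0}^K\pi_jz_{t,j+1}$.
3. Observe $f_t$ and its label, and set
$$U_{t+1}(x)=\min_{y\in\mathcal X}\{U_t(y)+w_tf_t(y)+\kappa\|x-y\|\}.$$

Each minimization is a convex program. The shift from $j$ to $j+1$ in step 2 supplies the optimism.

**Theorem 3.** *For every comparator sequence, Algorithm 1 satisfies*
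$$\text{D-Regret}_T+\varepsilon\sum_{t\in B}f_t(x_t)\le4\varepsilon F_B+\frac{2(1+P_T)}{\eta}+KP_T+4\eta(1+\lambda)^4V_A+2\tau T.$$

**Remark 2.** Take $\lambda=1/\varepsilon$ and $P_T=0$. Tuning $\eta$ leaves a bound of order $\varepsilon F_B+1/\varepsilon+\sqrt{V_A}/\varepsilon^2$. Balancing the first and last terms gives $F_B^{2/3}V_A^{1/6}$. The choice $\lambda=0$ gives the other branch of the minimum in (2).

### 4.2 Meta-Algorithm

Suppose experts $i\in[N]$ propose points $x_{t,i}\in\mathcal X$ and have rates $\eta_i\in(0,1/25]$. On the probability simplex, define
$$D(p,q)=\sum_i\frac1{\eta_i}\Big(p_i\ln\frac{p_i}{q_i}-p_i+q_i\Big),\qquad q[c]=\arg\min_p\{\langle c,p\rangle+D(p,q)\}.$$

**Algorithm 2.** Start with a positive prior $\hat p_1$. In round $t$:

1. Set $m_{t,i}=h_t(x_{t,i})$ and $p_t=\hat p_t[m_t]$. Play $x_t=\sum_ip_{t,i}x_{t,i}$.
2. Compute $\ell_{t,i}=f_t(x_{t,i})-\min_kf_t(x_{t,k})$ and $\xi_{t,i}=\ell_{t,i}-m_{t,i}-\min_k(\ell_{t,k}-m_{t,k})$.
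3. Set $c_{t,i}=\ell_{t,i}+\eta_i\xi_{t,i}^2$ if $t\in A$, and $c_{t,i}=(1+4\eta_i)\ell_{t,i}$ if $t\in B$. Update $\hat p_{t+1}=\hat p_t[c_t]$.

**Theorem 4.** *For every expert $i$, with $e_i$ the corresponding vertex of the simplex,*
$$\sum_t\big(f_t(x_t)-f_t(x_{t,i})\big)\le D(e_i,\hat p_1)+\eta_i(1+V_A)+4\eta_i\sum_{t\in B}f_t(x_{t,i}).$$

**Remark 3.** Apply Theorem 4 to a $1/T$-net of $\mathcal X$ with at most $(3T)^d$ points, using a uniform prior and one tuned rate. The static regret is then $O(\sqrt{(V+F)d\ln T}+d\ln T)$. So the polynomial gaps in Instances 1 and 2 require growing dimension.

### 4.3 Regret Guarantees

**Theorem 5.** *For all $V,F,P\ge0$, a tuned version of Algorithm 1 gives*
$$\mathcal R_T(V,F,P)=O\big(\rho(V,F,1+P)+\sqrt{FP\ln T}+P\ln T\big).$$
*In particular, for $V,F\in[0,T]$,*
$$\mathcal R_T(V,F,0)=\Theta\Big(\sqrt{1+V+F}+\min\big\{F^{2/3}V^{1/6},\ (TF)^{1/4}\big\}\Big).$$

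To remove the tuning, run one expert for each triple
$$\varepsilon=2^{-a},\qquad\eta=2^{-b}/25,\qquad\lambda\in\{0,2^a\},\tag{5}$$
where $a,b$ are integers with $0\le a\le b\le\lceil\log_2T\rceil$. Combine them by Algorithm 2, using each expert's own $\eta$ as its rate and the prior $\hat p_{1,i}\propto\eta_i^2$.

**Theorem 6.** *Simultaneously for all comparator sequences, the combined algorithm satisfies*
$$\text{D-Regret}_T=O\big(\rho(V_A,F_B,(1+P_T)\ln T)\big).$$

For example, if $V_A$, $F_B$ and $P_T$ are bounded, the regret is $O(\ln T)$ however the streams alternate. On such sequences, bound (1) can be of order $\sqrt T$.

## 5 Conclusion

Gradient-variation and small-loss guarantees can be obtained together when one of them describes the whole sequence. When each describes only part of an interleaved sequence, a polynomially larger regret is unavoidable, and we have determined its order.

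Our upper bounds use entire loss functions, together with labels revealed after play. The lower bounds apply to any weaker feedback as well. We leave open whether the same rates are attainable without labels, or with one gradient per round. The exact logarithmic factors for $P>0$ also remain open.

## Appendix A. Proof of Lower Bounds

Each construction draws losses, labels and comparators independently of the player's randomness, and every realization satisfies the budgets. A lower bound on the average regret therefore holds for some fixed realization. Unused rounds carry the zero loss with label $B$, and the comparator stays still during them.

### A.1 Proof of Lemma 1

**The arrival noise.** First let the process of Section 3.2 run without a time limit. Let $N_{k,i,j}$ be the number of $B$-rounds in stage $(k,i,j)$. These variables are independent and geometric, with mean $a_j/r$ and variance $a_j(a_j+r)/r^2$. Set
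$$Z_{k,i}=\sum_{j=0}^{2n}(a_j-rN_{k,i,j}).$$
The $Z_{k,i}$ are identically distributed with mean zero. Write $Z$ for one of them. Since $\sum_ja_j^2=(2n^2+1)/(3n)$, its variance satisfies $\sigma^2\ge2n/3$.

For $y>0$,
$$\Pr(rN_{k,i,j}\ge y)\le\Big(1-\frac r{r+a_j}\Big)^{y/r}\le e^{-y/2}.$$
Thus the summands of $Z$ have uniformly bounded fourth moments, and $\mathbb EZ^4\le3\sigma^4+O(n)=O(\sigma^4)$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma^3/(\mathbb EZ^4)^{1/2}$. With $Z^-=\max\{-Z,0\}$, it follows that
$$\mathbb EZ^-=\tfrac12\mathbb E|Z|\ge c_1\sigma$$
for an absolute constant $c_1>0$. Fix $C_0=20/c_1^2$.

**Truncation.** Stop the process after $T_0=\lfloor C_0Mnd^{3/2}\rfloor$ rounds if it has not finished. Let $E$ be the event that it finishes in time. Since $\sum_ja_j=n$, its expected untruncated length is
$$Md(2n+1+n/r)\le5Mnd^{3/2}.$$
Markov's inequality gives $\Pr(E^c)\le5/C_0$. By Cauchy–Schwarz,
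$$\mathbb E[Z^-\mathbf 1_E]\ge c_1\sigma-\sigma\sqrt{5/C_0}=c_1\sigma/2.\tag{6}$$

**Comparators and budgets.** During the stages with first index $k$, use a comparator $u^k\in\{0,r\}^d\subset\mathcal X$. Its $i$-th coordinate equals $r$ exactly when $E$ holds and $Z_{k,i}<0$. The three budgets hold for every realization.

- The comparator changes at most $M-1$ times, so $P_T\le M-1$.
- The $A$-loss of stage $(k,i,j)$ has constant gradient $a_je_i$ on $\mathcal X$. Each pair $(k,i)$ contributes $2n$ changes of size $1/n$. Passing to the next pair costs nothing, because $a_{2n}=a_0=0$. Hence $V_A\le2Md/n$.
- Each $B$-loss is at most $\varphi_r(r)=3r^2/2\le1/d$ at the comparator. Hence $F_B\le T_0/d\le C_0Mn\sqrt d$.

**Regret.** In stage $(k,i,j)$, put $g_t=a_je_i$ on an $A$-round and $g_t=-re_i$ on a $B$-round. Put $g_t=0$ after the process stops. Then $\nabla f_t(u)=g_t$ for every $u\in\{0,r\}^d$, so convexity gives
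$$f_t(x_t)-f_t(u_t)\ge\langle g_t,x_t-u_t\rangle.$$
The coin probabilities make the conditional mean of $g_t$ given the past zero. Hence $\mathbb E\langle g_t,x_t\rangle=0$. By (6),
$$\mathbb E[\text{D-Regret}_T]\ge r\sum_{k,i}\mathbb E[Z_{k,i}^-\mathbf 1_E]\ge\frac{rMdc_1\sigma}{2}=\Omega\big(M\sqrt{nd}\big).\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Let $\Lambda=1+P$ and $M=\min\{T,\lfloor\Lambda\rfloor\}$, so that $\Lambda/2\le M\le\Lambda$.

**The classical terms.** These follow from standard constructions, which we include for completeness. Take $\mathcal X=[-1/2,1/2]$ and independent uniform signs $\sigma_t$.

First play $M$ rounds of $f_t(x)=(x-\sigma_t/2)^2/2$ with label $B$, and let $u_t=\sigma_t/2$. Then $F_B=0$ and $P_T\le M-1$. Each round has expected regret at least $1/8$, which gives $\Omega(\Lambda)$.

Next play $M$ blocks of $n$ rounds of $f_t(x)=\varphi_s(1+\sigma_tx)$, and compare with the better endpoint in each block. These losses are affine on $\mathcal X$ with slope $s\sigma_t$. By Khintchine's inequality the expected regret is $\Omega(Ms\sqrt n)$. We use this twice.

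- Use label $A$, with $n=\lfloor T/M\rfloor$ and $s=\sqrt{V/(4T)}$. Then $V_A\le V$, and the regret is $\Omega(\sqrt{V\Lambda})$.
- If $F\ge2M$, use label $B$, with $n=\lfloor F/(2M)\rfloor$ and $s=1$. Each loss is at most $2$, so $F_B\le F$, and the regret is $\Omega(\sqrt{F\Lambda})$. If $F<2M$, this bound follows from $\Omega(\Lambda)$.

**The interleaving term.** Assume $F>0$, and set
$$v=\frac V{4M},\qquad b=\frac F{C_0M},\qquad d_*=\min\{(vb)^{2/3},\ T/F,\ b^2\}.$$
We claim that $\mathcal R_T(V,F,P)=\Omega(\sqrt{F\Lambda}\,d_*^{1/4})$. For $d_*<1$, this follows from the classical bound.

For $d_*\ge1$, take $d=\lfloor d_*\rfloor$ and $n=\lfloor b/\sqrt d\rfloor$. Then $n\ge1$ and $n\ge b/(2\sqrt d)$. Therefore
$$C_0Mn\sqrt d\le F,\qquad C_0Mnd^{3/2}\le Fd\le T,\qquad \frac{2Md}n\le\frac{4Md^{3/2}}b\le V.$$
Lemma 1 gives regret $\Omega(M\sqrt b\,d^{1/4})$, which proves the claim.

Substituting $d_*$, we obtain
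$$\mathcal R_T(V,F,P)=\Omega\Big(\min\big\{F^{2/3}(V\Lambda)^{1/6},\ (TF)^{1/4}\Lambda^{1/2},\ F\big\}\Big).$$
Finally, $F^{2/3}(V\Lambda)^{1/6}\le F+\sqrt{V\Lambda}$. So the minimum in (2) exceeds this three-term minimum by at most $\sqrt{V\Lambda}$, which is itself a lower bound. $\blacksquare$

### A.3 Proof of Theorem 2

Let $n=\lfloor\sqrt T\rfloor$ and $\mathcal X=[0,1]$. Each of the first $n^2$ rounds is drawn independently. With probability $1/(n+1)$ it has label $A$ and loss $\varphi_1(x)$. Otherwise it has label $B$ and loss $\varphi_{1/n}(1-x)$. The losses are affine on $\mathcal X$, and their slopes $g_t\in\{1,-1/n\}$ have mean zero.

Divide these rounds into $n$ blocks of length $n$. Let $I$ be a block with the most $A$-rounds, and let $Y$ be their number. Set $u_t=0$ on $I$ and $u_t=1$ on the other blocks. Then $V_A=0$, $P_T\le2$ and $F_B\le n^2/(2n^2)+1\le2$. Moreover,
$$\mathbb E[\text{D-Regret}_T]=\mathbb E\sum_tg_t(x_t-1)+\mathbb E\sum_{t\in I}g_t\ge\mathbb EY-1.$$

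Let $k$ be the largest integer with $(2k)^k\le n$, so that $k=\Theta(\ln n/\ln\ln n)$. A given block contains exactly $k$ rounds labeled $A$ with probability at least
$$(n/k)^k(n+1)^{-k}e^{-1}\ge e^{-1}(2k)^{-k}\ge1/(en).$$
The blocks are independent, so $\Pr(Y\ge k)\ge1-e^{-1/e}$. Hence $\mathbb EY=\Omega(k)$. $\blacksquare$

## Appendix B. Proof of Upper Bounds

### B.1 Analysis of Expert-Algorithm (Theorem 3)

**Preliminaries.** The distribution $\pi$ is a geometric distribution with ratio $\theta=\lambda/(1+\lambda)$, conditioned on being at most $K$. This conditioning can only reduce its moments, so
$$\mu\le\lambda,\qquad\sum_j\pi_jj^2\le\lambda+2\lambda^2.\tag{7}$$

By induction, $U_t$ is convex and Lipschitz. Both $h_t$ and $\|x\|^2/2-h_t$ are convex, and $\eta\mu\le1$. Hence $\Phi_{t,j}$ is strongly convex with modulus $2/\eta-\mu\ge1/\eta$. Writing $\phi_{t,j}$ for its minimum, we have
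$$\Phi_{t,j}(x)\ge\phi_{t,j}+\frac{\|x-z_{t,j}\|^2}{2\eta}\qquad(x\in\mathcal X).\tag{8}$$

For $0\le j\le K$, the function $(j-\mu)h_{t+1}(x)+\|x\|^2/\eta$ is $\kappa$-Lipschitz on $\mathcal X$. In the joint minimization over $x$ and $y$ that defines $\phi_{t+1,j}$, we may therefore take $x=y$. This gives
$$\phi_{t+1,j}=\min_{x\in\mathcal X}\big\{\Phi_{t,j}(x)+w_tf_t(x)+(j-\mu)(h_{t+1}-h_t)(x)\big\}.\tag{9}$$

We track the potential $\Psi_t=\sum_{j=0}^K\pi_j\phi_{t,j}$. Within a fixed round, write $z_j=z_{t,j}$.

**Rounds in $B$.** Here $h_{t+1}=h_t$. Linearize $f_t$ at $z_j$ in (9), and apply (8) and then (3):
$$\phi_{t+1,j}-\phi_{t,j}\ge w_tf_t(z_j)-\frac{\eta w_t^2}2\|\nabla f_t(z_j)\|^2\ge(w_t-\eta w_t^2)f_t(z_j)\ge(1+\varepsilon)^2f_t(z_j).\tag{10}$$
The last step uses $\eta w_t^2\le25\eta\le\varepsilon$ and $1+3\varepsilon\ge(1+\varepsilon)^2$. We next show that
$$f_t(x_t)\le(1+\varepsilon)\sum_j\pi_jf_t(z_j)+\tau.\tag{11}$$

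Suppose $\lambda=1/\varepsilon$. Convexity gives $f_t(x_t)\le\sum_j\pi_jf_t(z_{j+1})$. For $j<K$ we have $\pi_j=(1+\varepsilon)\pi_{j+1}$. For the remaining term, use $\pi_K\le\pi_0$, $\pi_K\le\theta^K\le1/T$ and $f_t(z_{K+1})\le f_t(z_0)+1$. These give
$$\pi_Kf_t(z_{K+1})\le\pi_0f_t(z_0)+1/T.$$
Since $f_t\ge0$, inequality (11) follows.

Suppose $\lambda=0$, so that $x_t=z_1$. Add (8) for $j=0$ at $z_1$ and for $j=1$ at $z_0$. This gives $\|z_1-z_0\|^2/\eta\le h_t(z_0)-h_t(z_1)$, and hence $\|z_1-z_0\|\le\eta$. Smoothness and (3) yield
$$f_t(z_1)\le f_t(z_0)+\eta\sqrt{2f_t(z_0)}+\eta^2/2\le(1+\varepsilon)f_t(z_0)+\eta^2/\varepsilon,$$
which is (11).

Combining (10) and (11), in both cases,
$$\Psi_{t+1}-\Psi_t\ge(1+\varepsilon)f_t(x_t)-2\tau.\tag{12}$$

**Rounds in $A$.** Here $h_{t+1}=f_t$. Put
$$\Delta=f_t-h_t,\qquad\delta_t=\sup_{\mathcal X}\|\nabla\Delta\|,\qquad s_j=\|z_{j+1}-z_j\|.$$
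The objective in (9) equals $\Phi_{t,j+1}+(j+1-\mu)\Delta$. Since $\Delta$ is $\delta_t$-Lipschitz on $\mathcal X$, inequality (8) gives
$$\phi_{t+1,j}\ge\phi_{t,j+1}+(j+1-\mu)\Delta(z_{j+1})-\frac\eta2(j+1-\mu)^2\delta_t^2.$$
Also by (8),
$$\phi_{t,j+1}=\Phi_{t,j}(z_{j+1})+h_t(z_{j+1})\ge\phi_{t,j}+h_t(z_{j+1})+\frac{s_j^2}{2\eta}.$$
By (7), $\sum_j\pi_j(j+1-\mu)^2\le1+\lambda+2\lambda^2\le2(1+\lambda)^2$. Averaging the two displays over $\pi$ and using convexity of $f_t$, we get
$$\Psi_{t+1}-\Psi_t\ge f_t(x_t)+\underbrace{\sum_j\pi_j(j-\mu)\Delta(z_{j+1})}_{S}+\sum_j\frac{\pi_js_j^2}{2\eta}-\eta(1+\lambda)^2\delta_t^2.\tag{13}$$

The stability terms $s_j^2$ will control $S$. Let $\gamma_i=\sum_{j=i}^K\pi_j(j-\mu)$. The sequence $j-\mu$ is increasing and has mean zero, so $\gamma_0=0$ and $\gamma_i\ge0$. Furthermore,
$$\gamma_i\le\pi_i\sum_{l\ge0}\theta^l(i+l)=\pi_i(1+\lambda)(i+\lambda).$$
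Summation by parts gives
$$S=\sum_{i=0}^K\gamma_i\big(\Delta(z_{i+1})-\Delta(z_i)\big)\ge-\sum_i\pi_i(1+\lambda)(i+\lambda)\delta_ts_i.$$
By the AM–GM inequality,
$$S\ge-\sum_i\pi_i\Big(\frac{s_i^2}{2\eta}+\frac\eta2(1+\lambda)^2(i+\lambda)^2\delta_t^2\Big).$$
By (7), $\sum_i\pi_i(i+\lambda)^2\le5(1+\lambda)^2$. Substituting into (13) yields
$$\Psi_{t+1}-\Psi_t\ge f_t(x_t)-4\eta(1+\lambda)^4\delta_t^2.\tag{14}$$

We use (14) on all $A$-rounds except the first, and over these rounds $\sum\delta_t^2=V_A$. On the first $A$-round we have $h_t=0$. Then all $z_j$ coincide, so $S=0$, and also $\delta_t\le1$. Since $\eta(1+\lambda)\le1$, inequality (13) gives
$$\Psi_{t+1}-\Psi_t\ge f_t(x_t)-1/\eta.\tag{15}$$

**Telescoping.** We have $\Psi_1=0$. Because $\sum_j\pi_j(j-\mu)=0$,
$$\Psi_{T+1}\le\sum_j\pi_j\Phi_{T+1,j}(u_T)\le U_{T+1}(u_T)+\frac1\eta\le\sum_tf_t(u_t)+4\varepsilon F_B+\kappa P_T+\frac1\eta.$$
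The last step unrolls the definition of $U_{T+1}$ along the comparator sequence. Summing (12), (14) and (15), and substituting $\kappa=K+2/\eta$, proves the theorem. $\blacksquare$

### B.2 Analysis of Meta-Algorithm (Theorem 4)

For a positive distribution $q$, let $\mathrm{val}(c;q)=\min_p\{\langle c,p\rangle+D(p,q)\}$. This value is monotone in $c$, and adding a constant to all entries of $c$ adds that constant to it. The minimizer has the form $q[c]_i=q_ie^{\eta_i(\nu-c_i)}$, where normalization forces $\nu\le\max_kc_k$. Substituting this form shows that, for every distribution $p$,
$$\langle c,p\rangle+D(p,q)=\mathrm{val}(c;q)+D(p,q[c]).\tag{16}$$

Dropping the constraint $\sum_ip_i=1$ gives $\mathrm{val}(c;q)\ge\sum_iq_i(1-e^{-\eta_ic_i})/\eta_i$. Recall that $e^{-y-y^2}\le1-y$ on $[0,1/2]$. Therefore, whenever $0\le\eta_i\alpha_i\le1/2$ for all $i$,
$$\mathrm{val}\big((\alpha_i+\eta_i\alpha_i^2)_i;\,q\big)\ge\langle\alpha,q\rangle.\tag{17}$$
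We claim that $\mathrm{val}(c_t;\hat p_t)\ge\langle\ell_t,p_t\rangle$ in every round.

*If $t\in A$*, write $\ell_{t,i}=m_{t,i}+\xi_{t,i}+\beta$, where $\beta$ does not depend on $i$. With $\delta_t$ as in Appendix B.1, we have $0\le\xi_{t,i}\le\delta_t\le2$. By (16), (17) and $D\ge0$,
$$\mathrm{val}(c_t;\hat p_t)=\beta+\mathrm{val}(m_t;\hat p_t)+\mathrm{val}\big((\xi_{t,i}+\eta_i\xi_{t,i}^2)_i;\,p_t\big)\ge\beta+\langle m_t+\xi_t,p_t\rangle=\langle\ell_t,p_t\rangle.$$

*If $t\in B$*, note that the entries of $m_t$ differ by at most $1$. Hence $p_{t,i}\le e^{\eta_i}\hat p_{t,i}\le(1+2\eta_i)\hat p_{t,i}$. Put $\alpha_i=(1+2\eta_i)\ell_{t,i}$. Since $\ell_{t,i}\in[0,1]$ and $\eta_i\le1/25$, we have $\alpha_i+\eta_i\alpha_i^2\le c_{t,i}$. By monotonicity and (17),
$$\mathrm{val}(c_t;\hat p_t)\ge\langle\alpha,\hat p_t\rangle\ge\langle\ell_t,p_t\rangle.$$

This proves the claim. Now apply (16) with $p=e_i$ and sum over rounds:
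$$\sum_t\big(\langle\ell_t,p_t\rangle-\ell_{t,i}\big)\le D(e_i,\hat p_1)+\eta_i\sum_{t\in A}\delta_t^2+4\eta_i\sum_{t\in B}\ell_{t,i}.$$
By convexity, the left side bounds the regret to expert $i$. Finally, $\sum_{t\in A}\delta_t^2\le1+V_A$ and $\ell_{t,i}\le f_t(x_{t,i})$. $\blacksquare$

### B.3 Proof of Dynamic Regret Bounds (Theorems 5 and 6)

For $V,F\ge0$ and $1\le\Lambda\le\Lambda'$, define
$$E_1=\varepsilon F+\frac\Lambda\eta+\frac{\Lambda'}\varepsilon+\frac{\eta V}{\varepsilon^4},\qquad E_0=\varepsilon F+\frac\Lambda\eta+\eta V+\frac{\eta^2T}\varepsilon.$$

**Lemma 2.** *Some pair $(\varepsilon,\eta)$ allowed by (4) satisfies*
$$\min\{E_0,E_1\}=O\big(\rho(V,F,\Lambda)+\Lambda'+\sqrt{F\Lambda'}\big).$$

*Proof.* A fraction with denominator zero is read as $+\infty$. First take
$$\varepsilon=\min\Big\{1,\ \sqrt{\Lambda'/F}+\big(\sqrt{V\Lambda}/F\big)^{1/3}\Big\},\qquad\eta=\tfrac1{25}\min\big\{\varepsilon,\ \varepsilon^2\sqrt{\Lambda/V}\big\}.$$
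Then
$$E_1=O\Big(\varepsilon F+\frac{\Lambda'}\varepsilon+\frac{\sqrt{V\Lambda}}{\varepsilon^2}\Big)=O\big(\Lambda'+\sqrt{F\Lambda'}+\sqrt{V\Lambda}+F^{2/3}(V\Lambda)^{1/6}\big).\tag{18}$$

It remains to obtain the same bound with the last term replaced by $X=\sqrt\Lambda\max\{(TF)^{1/4},\sqrt F\}$. If $X\ge F$, this follows from (18), since $F^{2/3}(V\Lambda)^{1/6}\le F+\sqrt{V\Lambda}$.

If $X<F$, take $\varepsilon=X/F$ and $\eta=\frac1{25}\min\{\Lambda/X,\sqrt{\Lambda/V}\}$. This pair satisfies (4) because $X^2\ge F\Lambda$. Also $\eta^2T/\varepsilon\le\Lambda^2TF/X^3\le X$. Hence $E_0=O(X+\sqrt{V\Lambda})$. $\blacksquare$

*Proof of Theorem 5.* Put $\Lambda=1+P$ and $\Lambda'=\Lambda+P\ln T$. When $\lambda=1/\varepsilon$, we have $K=O(\ln T/\varepsilon)$, so Theorem 3 bounds the regret by $O(E_1)$. When $\lambda=0$, it bounds the regret by $O(E_0)$. Lemma 2 gives the upper bound. For $P=0$, Theorem 1 matches it. $\blacksquare$

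*Proof of Theorem 6.* Level $b$ of the pool (5) contains $2(b+1)$ experts. Writing $b_i$ for the level of expert $i$, we have $2\le\sum_i4^{-b_i}\le4$ and $\sum_i2^{-b_i}\le8$. Therefore
$$D(e_i,\hat p_1)\le\frac{\ln(1/\hat p_{1,i})}{\eta_i}+\sum_k\frac{\hat p_{1,k}}{\eta_k}\le\frac{(b_i+1)\ln4}{\eta_i}+100=O\Big(\frac{\ln T}{\eta_i}\Big).$$

Fix a comparator sequence, and set $V=V_A$, $F=F_B$ and $\Lambda=\Lambda'=(1+P_T)\ln T$. Add Theorems 3 and 4 for expert $i$. Since $4\eta_i\le\varepsilon_i$, the last term of Theorem 4 is absorbed by the second term on the left of Theorem 3. So the regret is $O(\min\{E_0,E_1\})$ for every pair $(\varepsilon,\eta)$ in the pool.

The same holds for every pair allowed by (4). If $25\eta\ge1/T$, round $\varepsilon$ and $25\eta$ down to powers of two. The result lies in the pool, and $E_0,E_1$ change only by constant factors. If $25\eta<1/T$, then $E_0$ and $E_1$ both exceed $T$, which bounds the regret of any algorithm. Lemma 2 completes the proof. $\blacksquare$
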